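# A Partial Transport-Based Private Estimator with the Best Possible Instance-Optimality Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private density estimator is instance-optimal if, on every distribution, its Wasserstein error is comparable to that of the best private estimator that is told the density up to a factor of two. Feldman, McMillan, Sivakumar, and Talwar achieved this with polylogarithmic losses in both the error and the sample size, and asked whether these losses can be removed. We answer their question on $[0,1]^d$ for every fixed $d$. For $n$ samples, privacy parameter $\varepsilon\le 1$, and a polynomially small additive error $\gamma\le(\varepsilon n)^{-2}$, let $K=\ln\ln(1/\gamma)$. We show that (1) no loss in the sample size is needed, (2) the best possible ratio is $\Theta(\min\{K,\sqrt{K/\varepsilon}\})$, and (3) without privacy, the empirical distribution has a constant ratio. For constant $\varepsilon$, the optimal ratio is $\Theta(\sqrt{\log\log n})$ and is attained in polynomial time. Our estimator privately learns a substitute for its competitor's advice, and the quality of this substitute is measured by a partial Wasserstein cost.

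## 1 Introduction

Let $\mu$ be an unknown distribution on $\mathcal X=[0,1]^d$, and suppose we are given $n$ independent samples from it. In *density estimation*, one computes a distribution $\hat\mu$ from the samples. Its error is the 1-Wasserstein distance $W(\hat\mu,\mu)$, i.e., the least expected distance between $x$ and $y$ over all couplings $(x,y)$ of $\hat\mu$ and $\mu$. An estimator is *$\varepsilon$-differentially private* (or simply *$\varepsilon$-DP*) if replacing one sample changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

The worst-case error is known up to logarithmic factors, both without privacy (Dudley, 1969) and with it (Boedihardjo et al., 2024; He et al., 2023). Many distributions are much easier than the worst case. For instance, privacy costs about $(\varepsilon n)^{-1/2}$ in the plane, but only $1/(\varepsilon n)$ for a distribution on two known points. To measure how well an estimator adapts to such structure, Feldman et al. (2024) compare it with the *local minimax risk*

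$$R_{n,\varepsilon}(\mu):=\inf_{A\ \varepsilon\text{-DP}}\ \sup_{\nu\in\mathcal N(\mu)}\ \mathbb E_{Y\sim\nu^n}\,W(A(Y),\nu),\qquad \mathcal N(\mu):=\{\nu:\ \mu/2\le\nu\le2\mu\},$$

where $\nu$ ranges over distributions. The competitor $A$ knows the support and has a 2-approximation of the density. We say that an estimator has *ratio $\lambda$ with additive error $\gamma$* if, for every $\mu$, with probability at least $3/4$,

$$W(\hat\mu,\mu)\le \lambda\,R_{n,\varepsilon}(\mu)+\gamma .$$

Some additive error is needed, since a point mass has zero local minimax risk.

Using random tree embeddings, Feldman et al. (2024) gave an $\varepsilon$-DP estimator for $[0,1]^2$, and for general finite metric spaces, whose additive error can be made smaller than any polynomial in $1/n$. Their guarantee has two drawbacks:

- the ratio is $(\log n)^{O(1)}$, and
- the competitor receives only $n/\mathrm{polylog}\,n$ samples.

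Without privacy, they showed that the empirical distribution is instance-optimal up to similar factors. Boedihardjo (2025) characterized its error through quantization errors, again up to polylogarithmic factors. Feldman et al. left the following question open.

> *Can the polylogarithmic factors be removed from instance-optimal private density estimation?*

Our starting point is an idea of Raghvendra et al. (2024), who built a robust metric from partial transport. They observed that leaving some mass unmatched limits the effect of both outliers and sampling discrepancies, and that partial transport plans can be composed. We use a one-sided form of this idea, in which one distribution is transported into a constant multiple of another. The spare capacity absorbs sampling and privacy noise close to where it arises, so costs do not accumulate over scales. Moreover, a distribution that is close to $\mu$ in this weak sense is as useful as the competitor's advice. This lets us match the competitor without ever determining its risk.

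**Our Results:** Define

$$N:=\varepsilon n,\qquad K:=\ln\ln(1/\gamma),\qquad \Lambda:=\min\{K,\sqrt{K/\varepsilon}\}.$$

Our private results hold under the following assumption.

**(A1)** $0<\varepsilon\le1$, $N$ exceeds a constant depending only on $d$, and $\exp(-N^{1/10})\le\gamma\le N^{-2}$.

- *Upper Bound:* There is an $\varepsilon$-DP estimator with ratio $O(\Lambda)$ and additive error $\gamma$. The competitor has the same $n$ and the same $\varepsilon$. See Theorem 5.4.
- *Matching Lower Bound:* Every $\varepsilon$-DP estimator with additive error $\gamma$ has ratio $\Omega(\Lambda)$, even when $d=1$. See Theorem 6.1.
- *Polynomial Time:* A ratio of $O(\sqrt{K/\varepsilon})$ is attained in polynomial time. This is optimal whenever $\varepsilon\ge1/K$. See Theorem 5.5.
- *No Privacy:* The empirical distribution has a constant ratio with no additive error. See Theorem 4.4.

Our constants grow rapidly with $d$, whereas those of Feldman et al. are polynomial in $d$. We do not address the stronger benchmarks that they also consider, namely $(\varepsilon,\delta)$-DP competitors and, on the line, neighborhoods consisting of two distributions.

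### 1.1 Notations

We use the distance $c(x,y)=\|x-y\|_\infty$; the Euclidean distance changes only the constants. The letter $C$ denotes constants that depend only on $d$. Let $B(x,r)$ be the closed ball in $\mathcal X$, and write $\alpha f=\int f\,d\alpha$. For a signed measure $\chi$ of total mass zero, let $\|\chi\|$ be the supremum of $\chi f$ over 1-Lipschitz $f$, so that $W(\alpha,\beta)=\|\alpha-\beta\|$. Let $\mathcal F$ be the set of *non-negative* 1-Lipschitz functions.

The grid $\mathcal G_j$ partitions $\mathcal X$ into half-open dyadic cells of side $s_j=2^{-j}$, closed on the outer faces, and $z_Q$ is the center of a cell $Q$. We write $R_n(\mu)\le R_{n,\varepsilon}(\mu)$ for the local minimax risk without the privacy constraint.

## 2 One-Sided Partial Wasserstein Cost

For distributions $\alpha,\beta$ and a parameter $L\ge1$, define

$$P_L(\alpha,\beta):=\min\{W(\alpha,\nu):\ \nu\text{ is a distribution and }\nu\le L\beta\}.$$

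Thus, all of $\alpha$ is transported, while a $1-1/L$ fraction of $L\beta$ stays unmatched. This cost has the dual form

$$P_L(\alpha,\beta)=\sup_{f\in\mathcal F}\,(\alpha f-L\,\beta f).\tag{1}$$

Indeed, for a 1-Lipschitz $g$, the maximum of $\nu g$ over distributions $\nu\le L\beta$ equals $\min_t\{t+L\beta(g-t)_+\}$. The minimax theorem then gives $P_L(\alpha,\beta)=\sup_{g,t}\{\alpha(g-t)-L\beta(g-t)_+\}$, and replacing $g-t$ by its positive part can only increase this expression. From (1), partial plans compose:

$$P_{LL'}(\alpha,\kappa)\le P_L(\alpha,\beta)+L\,P_{L'}(\beta,\kappa).\tag{2}$$

Next, we show that a point only needs to travel to a radius at which supply and demand are balanced. We use the Besicovitch covering theorem (see de Guzmán, 1975, Chapter I). It states that if every point of a bounded set $A\subset\mathbb R^d$ is the center of a closed axis-parallel cube of positive side, then countably many of these cubes cover $A$, with no point lying in more than $b_d$ of them. Here $b_d$ depends only on $d$. From now on, fix $L:=4(b_d+1)$.

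**Lemma 2.1.** *Let $u:\mathcal X\to[0,1]$ be measurable. Suppose that for $\alpha$-almost every $x$, the ball $B_x=B(x,u(x))$ satisfies $0<\alpha(B_x)\le4\beta(B_x)$. Then $P_L(\alpha,\beta)\le\alpha u$.*

*Proof.* Fix $f\in\mathcal F$ and $t>0$. Let $A$ be the set of points that satisfy the hypothesis and have $f(x)-u(x)>t$. For $x\in A$, we have $B_x\subseteq\{f>t\}$. By the covering theorem, the points of $A$ with $u>0$ have $\alpha$-mass at most $4b_d\,\beta\{f>t\}$. The points of $A$ with $u=0$ are atoms of $\alpha$, with total mass at most $4\beta\{f>t\}$. Integrating over $t$ gives $\alpha(f-u)_+\le L\beta f$, and (1) completes the proof. ∎

## 3 Robustness Properties

In Section 3.1, we show that partial transport is stable when one data point is replaced. In Section 3.2, we bound the partial cost between a distribution and its samples. The proofs are in Appendix A.1.

### 3.1 Robustness to Replacing a Point

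For finitely supported distributions $\tau$ and $\alpha$, let $\mathcal D_\tau$ be the set of distributions $\nu\le3L\tau$, and define

$$\Pi_\tau(\alpha):=\operatorname*{argmin}_{\nu\in\mathcal D_\tau}\Big\{W(\alpha,\nu)+\gamma^2\sum_z\nu(z)^2\Big\}.$$

The second term makes the minimizer unique. The contraction property below is a form of a known principle for matchings and for optimal transport (Kalyanasundaram & Pruhs, 1993; Jacobs et al., 2020).

**Lemma 3.1.** *For finitely supported $\alpha$ and $\alpha'$, $\mathrm{TV}(\Pi_\tau(\alpha),\Pi_\tau(\alpha'))\le\mathrm{TV}(\alpha,\alpha')$. Furthermore, $W(\alpha,\Pi_\tau(\alpha))\le P_{3L}(\alpha,\tau)+\gamma^2$.*

### 3.2 Robustness to Sampling

For a distribution $\alpha$ and $a\in(0,1]$, let $r^\alpha_a(x)$ be the least $r$ with $\alpha(B(x,r))\ge a$. This function is 1-Lipschitz. For the analysis, fix a point $o\in\mathcal X$ that minimizes $r^\mu_{1/2}$.

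A finite family of balls $B(z_i,t_i)$ with $t_i>0$ is *separated* if

$$c(z_i,o)\ge4t_i\quad\text{and}\quad c(z_i,z_{i'})\ge2(t_i+t_{i'})\quad\text{for all } i \text{ and all } i'\ne i.$$

With $\phi_i:=(t_i-c(\cdot,z_i))_+$, define for $a>0$

$$\Phi_a(\alpha):=\sup\sum_i\min\{\alpha\phi_i,\ a\,t_i\},$$

where the supremum is over separated families. The balls of a family may have very different radii. Call a cell $Q\in\mathcal G_j$ *central* if $c(z_Q,o)<4s_j$. Each grid has at most $8^d$ central cells.

**Lemma 3.2.** *For all distributions $\alpha,\beta$ and all $a>0$:*

*(a) $\Phi_a(\alpha)\le\Phi_{\lambda a}(\alpha)\le\lambda\Phi_a(\alpha)$ for $\lambda\ge1$.*

*(b) $\Phi_a(\alpha)\le L\Phi_a(\beta)+P_L(\alpha,\beta)$.*

*(c) $\mathcal G_j$ has at most $C\Phi_a(\alpha)/(as_j)$ non-central cells $Q$ with $\alpha(Q)\ge a$.*

*(d) If $a\le1/2$, then $\alpha r_a^\alpha\le C\Phi_a(\alpha)$.*

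**Lemma 3.3.** *Let $\sigma$ be the empirical distribution of $m\ge2$ samples from $\mu$. Then*

$$\mathbb E\,P_L(\sigma,\mu)\le C\Phi_{1/m}(\mu),\qquad \mathbb E\,P_L(\mu,\sigma)\le C\Phi_{1/m}(\mu)+e^{-m/32}.$$

## 4 Relation to the Local Minimax Risk

In this section, we identify two costs that the competitor must also pay. We first recall a consequence of privacy, a version of which appears in Karwa & Vadhan (2018).

**Lemma 4.1.** *If $A$ is $\varepsilon$-DP and $\varepsilon\le1$, then for all distributions $\nu,\nu'$ and all events $E$,*

$$\Pr_{\nu^n}[A\in E]\le e^{2N\,\mathrm{TV}(\nu,\nu')}\Pr_{\nu'^n}[A\in E].$$

*Proof.* Change the law of one sample at a time. The probability $g(x)$ of $E$, given that this sample equals $x$, satisfies $\sup g\le e^\varepsilon\inf g$. Hence $\nu g\le(1+2\varepsilon\,\mathrm{TV}(\nu,\nu'))\,\nu'g$. ∎

The first cost is the norm of a random reweighting of $\mu$. It is captured as a whole, without splitting it into scales. Throughout, $\xi_i$ denote independent uniform signs.

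**Lemma 4.2.** *Suppose finitely many distributions $\rho_i$ and numbers $b_i\ge0$ satisfy $\sum_i(b_i+nb_i^2)\rho_i\le\mu$. Then*

$$\mathbb E\,\Big\|\sum_i\xi_ib_i(\rho_i-\mu)\Big\|\le32R_n(\mu).$$

The second cost is $\Phi_a$. Its private bound is an Assouad argument of the kind used by Acharya et al. (2021) and Feldman et al. (2024). Both lemmas are proved in Appendix A.2.

**Lemma 4.3.** *If $a\ge1/n$, then $\Phi_a(\mu)\le C\sqrt{na}\,R_n(\mu)$. If $\varepsilon\le 1$ and $a\ge1/N$, then also $\Phi_a(\mu)\le CNa\,R_{n,\varepsilon}(\mu)$.*

These lemmas already settle the non-private question. Let $\sigma$ be the empirical distribution of $X_1,\dots,X_m$, where $2\le m\le n$. By symmetrization,

$$\mathbb E\,W(\sigma,\mu)\le2\,\mathbb E\,\Big\|\frac1m\sum_i\xi_i(\delta_{X_i}-\mu)\Big\|.$$

Fix the samples. An optimal plan for $P_L(\sigma,\mu)$ sends each $X_i$ to a distribution $\rho_i$, with $\frac1m\sum_i\rho_i\le L\mu$. Replacing every $\delta_{X_i}$ by $\rho_i$ changes the norm by at most $P_L(\sigma,\mu)$. Lemma 4.2 applies with $b_i=1/(2L\sqrt{nm})$ and bounds the expectation of the new norm by $64L\sqrt{n/m}\,R_n(\mu)$. Finally, Lemmas 3.3 and 4.3 give $\mathbb EP_L(\sigma,\mu)\le C\sqrt{n/m}\,R_n(\mu)$. We obtain the following theorem.

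**Theorem 4.4.** *For every $\mu$ and $2\le m\le n$, the empirical distribution $\mu_m$ satisfies $\mathbb EW(\mu_m,\mu)\le C\sqrt{n/m}\,R_n(\mu)$. In particular, $\mathbb EW(\mu_n,\mu)\le CR_n(\mu)$.*

## 5 Algorithms to Estimate $\mu$ Privately

We describe two estimators. Both begin by computing a *hint*, which is a distribution close to $\mu$ in the partial cost in both directions. Assume (A1), and set

$$J=\lceil2\log_2(1/\gamma)\rceil,\quad \ell=\lceil8\log_2J\rceil,\quad k=\lceil120\,d\ln J\rceil,\quad \Delta=\Phi_{K/N}(\mu)+\gamma^2 .$$

The quantity $\Delta$ is used only in the analysis. Note that $k\le CK$, and by Lemma 4.3,

$$\Delta\le C\Lambda R_{n,\varepsilon}(\mu)+\gamma^2.\tag{3}$$

By *noise of scale $b$* we mean an independent integer $\eta$ with $\Pr[\eta=i]\propto e^{-|i|/b}$. It satisfies $\Pr[|\eta|>t]\le2e^{-t/b}$.

### 5.1 Computing a Hint

Keep each sample independently with probability $\theta=\varepsilon/40$. Let $m$ be the number of kept points and $\sigma$ their empirical distribution. The following steps use only the kept points.

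1. **Coarse search.** Start with $\mathcal H=\{\mathcal X\}$. For $j=1,\dots,J$, add to $\mathcal H$ each cell of $\mathcal G_j$ whose parent is in $\mathcal H$ and whose number of points, plus noise of scale $J$, is at least $2J^8$. A cell $Q\in\mathcal G_j$ with $0\le j\le J$ is a *candidate* if it is within distance $2s_i$ of some $H\in\mathcal H\cap\mathcal G_i$, where $i=\max\{j-\ell,0\}$. Fix one such cell $H(Q)$, and say that $Q$ is *attached* to it.

2. **Clustering.** Initially, no cell is open and all locations of $\mathcal X$ are unassigned. For $j=J,\dots,0$:
   - Assign each unassigned location that is within distance $2s_j$ of the center of an open cell to that cell, breaking ties in a fixed order.
   - For each candidate $Q\in\mathcal G_j$, let $m_Q$ be the number of points at unassigned locations of $Q$, and draw $U_Q$ uniformly from $[0,1]$. If $U_Q\le2^{m_Q-k}$, open $Q$ and assign all its unassigned locations to it.

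3. **Counting.** For each open cell $Q$, release $n_Q+\eta_Q$, where $n_Q$ is the number of points assigned to $Q$ and $\eta_Q$ is noise of scale 1.

The hint $\tau$ is the measure $\sum_Q(n_Q+\eta_Q)_+\delta_{z_Q}$ normalized to unit mass, or $\delta_0$ if this measure is zero. Step 1 attaches only $J^{O(d)}$ candidates to each heavy cell, which is why a threshold $k=O(\log J)$ suffices in Step 2.

Step 2 is in the style of Mettu & Plaxton (2003). Its privacy analysis uses the one-sided bound of Gupta et al. (2010) for greedy covering, together with the observation of Ghazi et al. (2024) that subsampling makes such a bound two-sided.

**Lemma 5.1.** *The transcript, consisting of $\mathcal H$, the open cells, and the released counts, is $(\varepsilon/2)$-DP.*

*Proof.* Fix a transcript; it determines the assignment of all locations. Add one point to the kept points. The probabilities of the outcomes of Steps 1 and 3 each grow by a factor of at most $e$. In Step 2, a decision not to open a cell cannot become more likely. The new point is counted in $m_Q$ for at most one cell that opens, and this decision becomes at most twice as likely. Hence, the probability of the transcript grows by a factor of at most $2e^2<15$.

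It follows that the probability of the transcript on a data set is between $1-\theta$ and $1-\theta+15\theta$ times its probability when any one sample is deleted. The ratio of these two factors is at most $e^{\varepsilon/2}$. ∎

Let $h(x)$ be the distance from $x$ to the center of its assigned cell. The next lemma, proved in Appendix A.3, says that the noise can be transported cheaply into half of $\sigma$. Sums over $Q$ range over the open cells.

**Lemma 5.2.** *There is an event $\mathcal E$ of probability at least $0.9$ on which $m\ge N/80$, every cell of $\mathcal H$ contains a point, every point is assigned, and there are distributions $\rho_Q$ such that*

$$P_L(\sigma,\mu)+P_L(\mu,\sigma)+\sigma h+\frac1m\sum_Q|\eta_Q|\,W(\delta_{z_Q},\rho_Q)\le C\Delta,\tag{4}$$

$$\frac1m\sum_Q|\eta_Q|\rho_Q\le\frac12\sigma,\qquad\frac1m\sum_Q\eta_Q^2\rho_Q\le k\sigma.\tag{5}$$

*Neither $\mathcal E$ nor the $\rho_Q$ depend on the signs of the $\eta_Q$.*

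On $\mathcal E$, the measure $\tau'=\frac1m\sum_Q(n_Q+\eta_Q)_+\delta_{z_Q}$ has mass in $[\frac12,\frac32]$. For every $f\in\mathcal F$, (4) and (5) give

$$|\tau'f-\sigma f|\le\sigma h+\frac1m\sum_Q|\eta_Q|f(z_Q)\le\frac12\sigma f+C\Delta .$$

By (1), $P_3(\tau,\sigma)+P_3(\sigma,\tau)\le C\Delta$. Composing through (2),

$$P_{3L}(\tau,\mu)+P_{3L}(\mu,\tau)\le C\Delta\quad\text{on }\mathcal E.\tag{6}$$

### 5.2 An Estimator with the Optimal Ratio

Call a randomized map $M:\mathcal D_\tau\to\mathcal D_\tau$ *smooth* if, for all $\nu,\nu'$ and $E$,

$$\Pr[M(\nu)\in E]\le e^{(N/2)\mathrm{TV}(\nu,\nu')}\Pr[M(\nu')\in E].$$

For each of the countably many possible hints $\tau$, fix a smooth map $M_\tau$ whose risk $\sup_{\nu\in\mathcal D_\tau}\mathbb EW(M_\tau(\nu),\nu)$ is within $\gamma^2$ of the infimum over smooth maps. This choice does not involve $\mu$. With $\mu_n$ the empirical distribution of all $n$ samples, our estimator returns

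$$\hat\mu:=M_\tau(\Pi_\tau(\mu_n)).$$

To bound the risk of $M_\tau$, we show that some smooth map simulates the competitor.

**Lemma 5.3.** *For every $\mu$ and $\tau$, the risk of $M_\tau$ is at most $C\big(R_{n,\varepsilon}(\mu)+P_{3L}(\tau,\mu)\big)+\gamma^2$.*

*Proof.* Let $A$ be an $\varepsilon$-DP estimator with worst-case risk $R$ on $\mathcal N(\mu)$, and let $\Gamma$ be the Markov kernel of an optimal plan for $P_{3L}(\tau,\mu)$. Every $\nu\in\mathcal D_\tau$ satisfies

$$\nu\Gamma\le9L^2\mu,\qquad W(\nu,\nu\Gamma)\le3L\,P_{3L}(\tau,\mu).$$

Let $\lambda=1/(9L^2)$ and $T(\alpha):=(1-\lambda)\mu+\lambda\alpha$. Then $T(\nu\Gamma)\in\mathcal N(\mu)$.

Define $M(\nu)$ as follows. Run $A$ on $n$ samples from $T(\nu\Gamma)$ to obtain $\hat\rho$, and return a $\hat\nu\in\mathcal D_\tau$ that minimizes $W(T(\hat\nu),\hat\rho)$. Since $\mathrm{TV}(T(\nu\Gamma),T(\nu'\Gamma))\le\lambda\,\mathrm{TV}(\nu,\nu')$ and $\lambda\le1/4$, Lemma 4.1 shows that $M$ is smooth. Furthermore,

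$$\lambda W(\hat\nu,\nu)=W(T(\hat\nu),T(\nu))\le2W(T(\nu),\hat\rho)\le2W(T(\nu\Gamma),\hat\rho)+2\lambda W(\nu,\nu\Gamma).$$

Hence, $M$ has risk at most $18L^2R+6L\,P_{3L}(\tau,\mu)$. Take the infimum over $A$. ∎

Replacing one sample moves $\mu_n$ by at most $1/n$ in total variation. By Lemma 3.1 and smoothness, $\hat\mu$ is $(\varepsilon/2)$-DP for each fixed $\tau$. Together with Lemma 5.1, the estimator is $\varepsilon$-DP.

For its error, note that $P_{3L}(\mu_n,\tau)\le W(\mu_n,\mu)+P_{3L}(\mu,\tau)$. By Lemma 3.1,

$$W(\hat\mu,\mu)\le W(\hat\mu,\Pi_\tau(\mu_n))+2W(\mu_n,\mu)+P_{3L}(\mu,\tau)+\gamma^2.$$

Apply Markov's inequality, with failure probability $0.05$, to each of the first two terms. For the first, use Lemma 5.3 conditionally on $\tau$ and the samples. For the second, use Theorem 4.4. By (6) and (3), the error is at most $C\Lambda R_{n,\varepsilon}(\mu)+C\gamma^2$ with probability at least $0.8$. Since $C\gamma^2\le\gamma$ under (A1), we obtain our main result.

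**Theorem 5.4.** *Under (A1), there is an $\varepsilon$-DP estimator such that for every distribution $\mu$ on $[0,1]^d$, with probability at least $3/4$,*

$$W(\hat\mu,\mu)\le C\min\Big\{K,\sqrt{K/\varepsilon}\Big\}\,R_{n,\varepsilon}(\mu)+\gamma .$$

### 5.3 A Polynomial-Time Estimator

We do not know how to compute $M_\tau$ efficiently, but it is not needed when $\varepsilon\ge 1/K$. Let $\omega$ be the signed measure $\sum_Q(n_Q+\eta_Q)\delta_{z_Q}$ divided by its total mass. Our second estimator returns a distribution $\hat\mu$ on the centers of the open cells that minimizes $\|\hat\mu-\omega\|$, which is a linear program. It halts and returns $\delta_0$ if $\mathcal H$ grows beyond $n(J+1)$ cells or if the total mass is not positive. The analysis is in Appendix A.3.

**Theorem 5.5.** *Under (A1), this estimator is $\varepsilon$-DP, runs in time polynomial in $n$ for fixed $d$, and has ratio $C\sqrt{K/\varepsilon}$ with additive error $\gamma$.*

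## 6 A Matching Lower Bound

Consider a heavy atom with a light atom nearby. The competitor knows the distance between them, whereas a general estimator has to select it from about $\log(1/\gamma)$ scales. A packing argument in the style of Hardt & Talwar (2010) gives the price of this selection.

**Theorem 6.1.** *Under (A1), every $\varepsilon$-DP estimator with ratio $\lambda$ and additive error $\gamma$ has $\lambda\ge\Lambda/64$.*

*Proof.* Let $I=\lfloor\log_4(1/(16N\gamma))\rfloor$. Since $1/(N\gamma)\ge\gamma^{-1/2}$ and $N$ is large, we have $I\ge3$ and $K/2\le\ln I\le K$. Let $t=(\ln I)/(4N)\in[\frac1{4N},\frac12]$. For $1\le i\le I$, define

$$y_i=(4^{-i},0,\dots,0),\qquad \nu_i=(1-t)\delta_0+t\delta_{y_i}.$$

A competitor can add Laplace noise of scale $1/N$ to the frequency of $y_i$ and clip the result to $[0,1]$. Therefore,

$$R_{n,\varepsilon}(\nu_i)\le4^{-i}\big(\sqrt{2t/n}+1/N\big).$$

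Suppose that $\lambda(\sqrt{2t/n}+1/N)\le t/4$. Since $\gamma\le4^{-I}t/4$, the error on $\nu_i$ is then at most $4^{-i}t/2$ with probability at least $3/4$. In that case, the event

$$E_i=\Big\{\textstyle\int c(x,0)\,d\hat\mu(x)\in\big[\tfrac12\,4^{-i}t,\ \tfrac32\,4^{-i}t\big]\Big\}$$

occurs. These events are disjoint. By Lemma 4.1, on samples from $\delta_0$, each has probability at least $\frac34e^{-2Nt}=\frac34I^{-1/2}$. Their probabilities add up to more than one, which is a contradiction. Hence $\lambda\ge\frac18\min\{\sqrt{nt/2},\,Nt\}\ge\Lambda/64$. ∎

## 7 Conclusion

We determined the best instance-optimality ratio for private Wasserstein density estimation in fixed dimension with polynomially small additive error. The loss in the sample size can be removed entirely. The loss in the error drops to a doubly logarithmic factor, which is unavoidable with privacy and disappears without it.

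Two questions remain open. The first is whether the optimal ratio can be attained in polynomial time when $\varepsilon<1/K$. The second is whether a constant ratio becomes possible when an additive error as large as $1/(\varepsilon n)$ is allowed, where our lower bound no longer applies.

## References

- Acharya, J., Sun, Z., and Zhang, H. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- Boedihardjo, M. Optimality of empirical measures as quantizers. arXiv:2508.02615, 2025.
- Boedihardjo, M., Strohmer, T., and Vershynin, R. Private measures, random walks, and synthetic data. *Probability Theory and Related Fields*, 2024.
- de Guzmán, M. *Differentiation of Integrals in $\mathbb R^n$*. Springer, 1975.
- Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 1969.
- Feldman, V., McMillan, A., Sivakumar, S., and Talwar, K. Instance-optimal private density estimation in the Wasserstein distance. *NeurIPS*, 2024. arXiv:2406.19566.
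- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. *SODA*, 2010.
- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- He, Y., Vershynin, R., and Zhu, Y. Algorithmically effective differentially private synthetic data. *COLT*, 2023.
- Jacobs, M., Kim, I., and Tong, J. The $L^1$-contraction principle in optimal transport. Preprint, 2020.
- Kalyanasundaram, B. and Pruhs, K. Online weighted matching. *Journal of Algorithms*, 1993.
- Karwa, V. and Vadhan, S. Finite sample differentially private confidence intervals. *ITCS*, 2018.
- Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM Journal on Computing*, 2003.
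- Raghvendra, S., Shirzadian, P., and Zhang, K. A new robust partial $p$-Wasserstein-based metric for comparing distributions. *ICML*, 2024. arXiv:2405.03664.

## A Missing Proofs and Details

### A.1 Missing Proofs of Section 3

**Proof of Lemma 3.1.** The second claim holds because $\sum_z\nu(z)^2\le1$. For the first, let $\pi$ and $\pi'$ be optimal plans from $\alpha$ to $\nu=\Pi_\tau(\alpha)$ and from $\alpha'$ to $\nu'=\Pi_\tau(\alpha')$. View $\pi-\pi'$ as a flow in a bipartite graph, with the supports of $\alpha$ and $\alpha'$ on the left and the support of $\tau$ on the right. Positive entries flow to the right and negative entries flow to the left. Decompose this flow into cycles and into paths from vertices with net outflow to vertices with net inflow.

Suppose a path runs from a right vertex $z'$ to a right vertex $z$. Then $\nu(z')<\nu'(z')$ and $\nu(z)>\nu'(z)$. Subtract a small multiple of this path from $\pi$ and add it to $\pi'$. Both plans stay non-negative and keep their left marginals, and the sum of their transport costs is unchanged. Their right marginals move toward each other at $z$ and $z'$, so they stay in $\mathcal D_\tau$ and the sum of the two quadratic terms strictly decreases. This contradicts optimality.

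Therefore, every path with one end on the right has its other end on the left, which gives $\sum_z|\nu(z)-\nu'(z)|\le\sum_x|\alpha(x)-\alpha'(x)|$. ∎

**Proof of Lemma 3.2.** Part (a) follows from the definition.

For (b), fix a separated family. Let $S=\{i:\beta\phi_i\le at_i\}$ and $f=\sum_{i\in S}\phi_i\in\mathcal F$. By (1),

$$\sum_i\min\{\alpha\phi_i,at_i\}\le\alpha f+\sum_{i\notin S}at_i\le P_L(\alpha,\beta)+L\beta f+\sum_{i\notin S}at_i\le P_L(\alpha,\beta)+L\Phi_a(\beta).$$

For (c), associate with $Q\in\mathcal G_j$ the ball $B(z_Q,s_j)$. Its function $\phi$ is at least $s_j/2$ on $Q$, so it contributes at least $\frac12s_j\min\{\alpha(Q),a\}$. Grouping the non-central cells by their grid coordinates modulo 4 gives $4^d$ separated families, which proves (c).

For (d), let $g$ be 1-Lipschitz with $0\le g\le c(\cdot,o)$, and let $\mathcal Q_j$ be the set of cells of $\mathcal G_j$ that meet $\{8s_j<g\le16s_j\}$. Such a cell has $7s_j\le g(z_Q)\le17s_j$, so it is non-central. If $Q\in\mathcal Q_j$ and $Q'\in\mathcal Q_{j'}$ with $j'\ge j+3$, then

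$$c(z_Q,z_{Q'})\ge7s_j-17s_{j'}\ge2(s_j+s_{j'}).$$

Grouping also by $j$ modulo 3, we obtain

$$\sum_j\sum_{Q\in\mathcal Q_j}s_j\min\{\alpha(Q),a\}\le C\Phi_a(\alpha).\tag{7}$$

We apply (7) twice, writing $r=r_a^\alpha$.

- Take $g_1=\min\{r,c(\cdot,o)\}$. Each $Q\in\mathcal Q_j$ lies in a ball $B(x,s_j)$ with $r(x)>s_j$, so $\alpha(Q)<a$. Hence $\alpha g_1\le C\Phi_a(\alpha)$.
- Take $g_2=\min\{r(o),c(\cdot,o)\}$. The set $V=\{c(\cdot,o)<r(o)\}$ has mass at most $a$, so $g_2=r(o)$ on a set of mass at least $1-a\ge a$. Hence $a\,r(o)\le C\Phi_a(\alpha)$.

Since $r(x)\le r(o)+c(x,o)$, we have $r\le2g_1$ outside $V$ and $r\le2r(o)$ on $V$. This proves (d). ∎

**Proof of Lemma 3.3.** Let $a_i=2^i/m$ for $0\le i\le I$, where $a_I\in(\frac14,\frac12]$, and let $B_i(x)=B(x,r^\mu_{a_i}(x))$. By Lemma 3.2, $\mu r^\mu_{a_i}\le C2^i\Phi_{1/m}(\mu)$.

For a sample point $x$, let $u(x)$ be the radius of the first ball $B_i(x)$ with $\sigma(B_i(x))\le4\mu(B_i(x))$. The index $I$ always qualifies. Conditioned on one sample being at $x$, index $i$ fails only if more than $3m\mu(B_i(x))$ of the other samples lie in $B_i(x)$. By the Chernoff bound, this has probability at most $e^{-2^i}$. Lemma 2.1 gives

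$$\mathbb EP_L(\sigma,\mu)\le\mathbb E\,\sigma u\le\mu r^\mu_{a_0}+\sum_{i<I}e^{-2^i}\mu r^\mu_{a_{i+1}}\le C\Phi_{1/m}(\mu).$$

For the other direction, let $u(x)$ be the radius of the first $B_i(x)$ with $\mu(B_i(x))\le2\sigma(B_i(x))$, and let $u(x)=1$ if there is none. For a fixed $x$, index $i$ fails with probability at most $e^{-2^i/8}$, and $2^I>m/4$. The same computation gives $\mathbb EP_L(\mu,\sigma)\le C\Phi_{1/m}(\mu)+e^{-m/32}$. ∎

### A.2 Missing Proofs of Section 4

Both proofs use the distributions

$$\nu_\xi:=\mu+\frac14\sum_i\xi_ib_i(\rho_i-\mu).\tag{8}$$

If $\sum_ib_i\rho_i\le\mu$, then $|\nu_\xi-\mu|\le\mu/2$, so $\nu_\xi\in\mathcal N(\mu)$.

**Proof of Lemma 4.2.** We may assume that all $b_i>0$. Let $w_i=b_i+nb_i^2$ and $e_i=b_i/(4w_i)\le\frac14$. A sample from $\nu_\xi$ can be generated as follows. With probability $w_i$, choose the label $i$ and toss a coin that shows heads with probability $\frac12+\xi_ie_i$. Draw from $\rho_i$ on heads and from $\mu$ on tails. With the remaining probability, draw from the normalization of $\mu-\frac12\sum_iw_i(\rho_i+\mu)\ge0$.

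Let $D$ record the labels and coins of $n$ samples. Given $D$, the samples are independent of $\xi$. Draw $\xi'$ from the posterior of $\xi$ given $D$, conditionally independently of everything else. For any estimator $\hat\nu$, the pairs $(\xi,\hat\nu)$ and $(\xi',\hat\nu)$ have the same law. If $\hat\nu$ has worst-case risk $R$ on $\mathcal N(\mu)$, then

$$\mathbb E\|\nu_\xi-\nu_{\xi'}\|\le2R.\tag{9}$$

The labels are independent of $\xi$, so $v_i:=\mathbb E[\xi_i\mid D]$ depends only on the $n_i$ coins with label $i$. Their law depends only on $\xi_i$, and reversing all of them reverses the sign of $v_i$. Hence $\mathbb E[\xi_i'\mid\xi]=\mathbb E[v_i\mid\xi]=\kappa_i\xi_i$ for a constant $\kappa_i$ with $|\kappa_i|\le\mathbb E|v_i|$.

Given $n_i$, the expectation of $|v_i|$ is the total variation distance between the two laws of these coins. The KL divergence for one coin is at most $16e_i^2$. By Pinsker's inequality,

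$$|\kappa_i|\le\mathbb E\sqrt{8n_ie_i^2}\le\sqrt{nb_i^2/(2w_i)}\le1/\sqrt2 .$$

Applying Jensen's inequality to (9), conditionally on $\xi$,

$$\frac14\,\mathbb E\Big\|\sum_i(1-\kappa_i)\xi_ib_i(\rho_i-\mu)\Big\|\le2R.$$

Since $1-\kappa_i\ge\frac14$, the contraction principle for Rademacher sums gives the bound $32R$. Take the infimum over estimators. ∎

**Proof of Lemma 4.3.** Fix a separated family $B_i=B(z_i,t_i)$, and discard balls of zero $\mu$-mass. Let $\rho_i=\mu(\cdot\mid B_i)$ and $q_i=\min\{\mu(B_i),a\}$. Since $\min\{\mu\phi_i,at_i\}\le t_iq_i$, it suffices to bound $\sum_it_iq_i$.

Define $\psi_i=\min\{t_i,(2t_i-c(\cdot,z_i))_+\}$. By separation, $\sum_i\pm\psi_i$ is 1-Lipschitz for every choice of signs. We claim that $\mu\{\psi_i>0\}\le\frac12$. Otherwise, $r^\mu_{1/2}(o)\le r^\mu_{1/2}(z_i)\le2t_i$, and the set $\{\psi_i>0\}$ meets $B(o,r^\mu_{1/2}(o))$. This gives $c(z_i,o)<4t_i$, a contradiction. Therefore,

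$$(\rho_i-\mu)\psi_i\ge t_i/2.\tag{10}$$

For the first bound, the numbers $b_i=q_i/(2\sqrt{na})$ satisfy $b_i+nb_i^2\le\mu(B_i)$, so Lemma 4.2 applies. Test its norm against $\sum_i\xi_i\psi_i$. The cross terms have mean zero, and (10) gives $\frac12\sum_ib_it_i\le32R_n(\mu)$.

For the second bound, use (8) with $b_i=q_i/(Na)\le\min\{\mu(B_i),1/N\}$. Any estimator satisfies $W(\hat\nu,\nu_\xi)\ge\sum_i|(\hat\nu-\nu_\xi)\psi_i|$. By (10), reversing $\xi_i$ changes $\nu_\xi\psi_i$ by at least $b_it_i/4$. It moves $\nu_\xi$ by at most $1/(2N)$ in total variation, so by Lemma 4.1 it changes the output probabilities of an $\varepsilon$-DP estimator by a factor of at most $e$. Averaging over $\xi$ gives $\mathbb E|(\hat\nu-\nu_\xi)\psi_i|\ge b_it_i/(8e)$. Hence $\sum_ib_it_i\le8e\,R_{n,\varepsilon}(\mu)$. ∎

### A.3 Missing Proofs of Section 5

**Proof of Lemma 5.2.** By (A1), $J\to\infty$ and $J^8=o(N)$ as $N\to\infty$. Below, "with high probability" means with probability $1-o(1)$, uniformly in $\mu$, $\varepsilon$, and $\gamma$. Draw all noise variables and all $U_Q$ in advance, for each of the at most $2^{dJ+1}$ cells.

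*The kept points.* With high probability, $m\ge N/80$. Given $m$, the kept points are independent samples from $\mu$. Since $k/m\le CK/N$ and $e^{-m/32}\le\gamma^2$, Lemmas 3.2 and 3.3 and Markov's inequality show that, with conditional probability at least $0.95$,

$$P_L(\sigma,\mu)+P_L(\mu,\sigma)+\Phi_{k/m}(\sigma)\le C\Delta.\tag{11}$$

*The coarse search.* With high probability, all noise in Step 1 is at most $J^3$ in absolute value. Then every cell of $\mathcal H$ contains at least $J^8$ points, and every cell of $\mathcal G_0,\dots,\mathcal G_J$ with at least $3J^8$ points belongs to $\mathcal H$. From now on, condition on kept points and a set $\mathcal H$ with all of the above properties.

*The clustering cost.* If some cell is open before level 0, every location is assigned by level 0. Otherwise, the cell $\mathcal X$ opens, since $m\ge k$. Thus, every point is assigned. For a point $x$, define

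$$u(x)=\max\big\{r^\sigma_{3^dk/m}(x),\ \ 2^{-\ell}\,r^\sigma_{3^{d+1}J^8/m}(x),\ \ 2^{-J}\big\},$$

and choose $j$ with $u(x)\le s_j<2u(x)$. We show that $h(x)\le4s_j$. This is trivial for $j=0$, so let $j\ge1$.

The ball $B(x,s_j)$ meets at most $3^d$ cells of $\mathcal G_j$, so one such cell $Q$ contains at least $k$ points of this ball. If $j\le\ell$, then $Q$ is a candidate because $\mathcal X\in\mathcal H$. If $j>\ell$, then some $H\in\mathcal G_{j-\ell}$ that meets $B(x,s_{j-\ell})$ contains at least $3J^8$ points. This cell is in $\mathcal H$ and within distance $2s_{j-\ell}$ of $Q$, so $Q$ is again a candidate.

When $Q$ is processed, there are two cases. If one of these $k$ points is already assigned, its center is within distance $2s_j$ of it. If none is, then $m_Q\ge k$ and $Q$ opens. In both cases, an open center lies within distance $3s_j$ of $x$. Hence, $x$ is assigned no later than level $j-1$, and $h(x)\le4s_j\le8u(x)$. Since $2^{-\ell}J^8\le1$, Lemma 3.2(a) and (d) and (11) give

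$$\sigma h\le C\big(\Phi_{k/m}(\sigma)+\gamma^2\big)\le C\Delta.\tag{12}$$

*Bad candidates.* Call a candidate $Q$ *bad* if $U_Q\le2^{-k/2}$ or $|\eta_Q|>k/8$, and *good* otherwise. Candidates are bad independently, with probability at most $3e^{-k/8}\le3J^{-15d}$. At most $(7\cdot2^\ell)^d\le J^{9d}$ candidates are attached to a cell $H\in\mathcal H$. Therefore, the number $Y_H$ of bad candidates attached to $H$ satisfies

$$\mathbb EY_H\le3J^{-6},\qquad\Pr[Y_H\ge J^2]\le(3J^{-6})^{J^2}.$$

Let $s_H$ be the side of $H$. With high probability, the following hold.

1. $|\eta_Q|\le J^2$ for all $Q$, and $Y_H\le J^2$ for all $H$. This is a union bound over all cells.
2. $Y_H=0$ for every central $H$. This is a union bound over at most $8^d(J+1)$ cells.
3. $\frac1m\sum_HY_Hs_H\le J^{-2}\Phi_{1/m}(\sigma)$, where the sum is over non-central $H\in\mathcal H$. Indeed, by Lemma 3.2(c) with $a=1/m$, the left side has expectation at most $CJ^{-5}\Phi_{1/m}(\sigma)$, and Markov's inequality applies.

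Let $\mathcal E$ be the intersection of all the events above. It has probability at least $0.9$.

*Transporting the noise.* For a good open cell $Q$, let $\rho_Q$ be uniform on the points assigned to $Q$. Since $2^{-k/2}<U_Q\le2^{m_Q-k}$, we have $n_Q\ge m_Q>k/2$, and so $|\eta_Q|\le k/8\le n_Q/4$. Therefore, the good cells contribute at most $\sigma/4$ and $k\sigma/32$ to the two sums in (5), and at most $\sigma h/4$ to the sum in (4).

For a bad open cell $Q$, let $\rho_Q$ be uniform on the points in $H(Q)$. There are at least $J^8$ such points, and each point lies in at most $J+1$ cells of $\mathcal H$. By item 1, the bad cells contribute at most

$$(J+1)\cdot J^2\cdot J^4\cdot J^{-8}\,\sigma\le\sigma/4$$

to each sum in (5). Since $W(\delta_{z_Q},\rho_Q)\le4s_{H(Q)}$, items 1–3 show that they contribute at most $4\Phi_{1/m}(\sigma)$ to the sum in (4).

Combined with (11) and (12), this proves (4) and (5). The signs of the $\eta_Q$ were never used. ∎

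**Proof of Theorem 5.5.** The output is a function of the transcript, so privacy follows from Lemma 5.1. The estimator processes at most $n(J+1)J^{9d}$ candidates and solves a linear program on their centers, which takes polynomial time. On $\mathcal E$, it does not halt early.

Define

$$\bar\sigma=\frac1m\sum_Qn_Q\delta_{z_Q},\qquad \chi=\frac1m\sum_Q\eta_Q(\delta_{z_Q}-\mu),\qquad Z=1+\frac1m\sum_Q\eta_Q.$$

On $\mathcal E$, we have $Z\ge\frac12$ by (5), and $\omega-\mu=(\bar\sigma-\mu+\chi)/Z$. Since $\bar\sigma$ is feasible for the linear program,

$$W(\hat\mu,\mu)\le W(\bar\sigma,\mu)+2\|\omega-\mu\|\le5\,\sigma h+5W(\sigma,\mu)+4\|\chi\|.\tag{13}$$

Condition on everything except the signs of the $\eta_Q$, and suppose $\mathcal E$ holds. These signs are independent and uniform. Let $\Gamma$ be the kernel of an optimal plan for $P_L(\sigma,\mu)$. By (4) and (5), replacing each $\delta_{z_Q}$ in $\chi$ by $\rho_Q\Gamma$ changes $\|\chi\|$ by at most $C\Delta$. Let $t=2L\sqrt{kn/m}$ and $b_Q=|\eta_Q|/(mt)$. By (5) and $\sigma\Gamma\le L\mu$,

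$$\sum_Q(b_Q+nb_Q^2)\,\rho_Q\Gamma\le\Big(\frac L{2t}+\frac{nkL}{mt^2}\Big)\mu\le\mu .$$

By Lemma 4.2, the conditional expectation of $\|\chi\|$ is at most $C\Delta+32tR_n(\mu)$, and $t\le C\sqrt{K/\varepsilon}$. By Theorem 4.4, given any $m\ge N/80$, the expectation of $W(\sigma,\mu)$ is at most $C\varepsilon^{-1/2}R_n(\mu)$.

Apply Markov's inequality to these two quantities, with failure probability $0.05$ each. By (13), (4), and (3), with probability at least $0.8$,

$$W(\hat\mu,\mu)\le C\sqrt{K/\varepsilon}\,R_{n,\varepsilon}(\mu)+C\gamma^2\le C\sqrt{K/\varepsilon}\,R_{n,\varepsilon}(\mu)+\gamma .\qquad∎$$
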